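# Window Validity over Unbounded Object Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream reasoner can remember only a short suffix of its input. The window validity problem asks whether a suffix of a given length is enough for a given query. For forward-propagating temporal Datalog the problem is undecidable, and Ronca, Kaminski, Cuenca Grau and Horrocks proved that it becomes ExpSpace-complete once all objects are fixed in advance. We study how far this assumption can be relaxed.

Suppose that recursive predicates have at most $k$, and background predicates at most $\ell$, positions that range over an unbounded set of objects. Stream predicates and non-recursive derived predicates are unrestricted. We prove that window validity is decidable exactly when $k=0$, or $k=1$ and $\ell\le1$. It is ExpSpace-complete for $k=\ell=0$, co2NExp-complete for $k=0$ and $\ell\ge1$, and 3ExpSpace-complete for $k=1$ and $\ell\le1$. The last case becomes 2ExpSpace-complete if the bound $k$ applies to every derived predicate except the output.

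## 1 Introduction

Monitoring tasks in finance and network security are conveniently written as temporal rules. An engine that runs such rules over a stream keeps the facts of the last $w$ time points and forgets older ones. Ronca et al. (2018) call the window size $w$ *valid* if this never loses an answer. They showed that validity is undecidable for forward-propagating temporal Datalog. Their main result recovers decidability for recursive queries, with a tight ExpSpace bound, provided that every object in the data belongs to a finite set known beforehand.

Many streams have no such set.

**Example 1.** A bank follows money that leaves accounts on which an alert was raised. The output predicate $\mathsf{Hold}$ marks the payments to be stopped.

$$
\begin{aligned}
\mathsf{Alert}(x,t)&\to\mathsf{Susp}(x,t)\\
\mathsf{Susp}(x,t-1)&\to\mathsf{Susp}(x,t)\\
\mathsf{Susp}(x,t-1)\land\mathsf{Pay}(x,y,t)&\to\mathsf{Susp}(y,t)\\
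\mathsf{Susp}(x,t)\land\mathsf{Pay}(x,y,t)&\to\mathsf{Hold}(x,y,t)\\
\mathsf{Alert}(x,t-30)\land\mathsf{Pay}(x,y,t-10)\land\mathsf{Pay}(y,z,t)&\to\mathsf{Hold}(y,z,t)
\end{aligned}
$$

The last rule looks thirty steps back, but it follows from the others, so a window of size one is valid. New accounts are opened all the time, and a test over a fixed list of accounts does not establish this.

Two obstacles arise when the objects are not fixed.

1. The reasoner's memory has infinitely many possible contents, so the finite automaton behind the fixed-domain result is no longer available.
2. The usual method for monadic Datalog works with tree-shaped counterexamples. Here each object has a timeline of its own, and rules can synchronise the timelines of unrelated objects.

For this setting, Ronca et al. give a sufficient condition for validity. We give decision procedures, and we show where they must stop.

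In Section 3, each argument position is declared either *closed*, meaning that it ranges over a known finite set, or *open*. The fixed-domain problem is the case in which all positions are closed. Our main result, Theorem 6, classifies window validity by the number $k$ of open positions allowed in recursive predicates and the number $\ell$ allowed in background predicates. For $k=\ell=0$ the ExpSpace bound survives, even though the stream may carry arbitrary objects. For $k=1$ and $\ell\le1$, which covers Example 1, the problem remains decidable.

Section 4.1 gives the upper bounds and Section 4.2 matches them. Section 4.3 shows that the problem is undecidable if $k\ge2$, or if $k=1$ and $\ell\ge2$. The main text sketches the arguments, and the appendix contains the full proofs.

## 2 Preliminaries

We use the forward-propagating queries of Ronca et al. (2018), writing each temporal rule so that its head refers to time $t$.

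**Syntax.** A predicate is extensional (EDB) or intensional (IDB). It is *rigid* if all its arguments are objects, and *temporal* if it also has a final time argument. Time points are non-negative integers. A *dataset* is a set of EDB facts. Its rigid facts form the background and its temporal facts form the stream.

A rule has an IDB head, and each of its variables occurs in its body. Either all its atoms are rigid, or its head has time argument $t$ and each temporal body atom has a time argument $t-d$ with $d\ge0$. The *radius* of the rule is the largest such $d$, or zero if there is none.

A *query* $Q$ is a finite set of rules with a temporal output predicate that occurs in no body. We write $Q^w$ for the restriction of $Q$ to rules of radius at most $w$. A predicate is *recursive* if it lies on a cycle of the graph that links head predicates to body predicates.

**Semantics.** A program and a dataset entail the facts that have a finite derivation by ground rule instances. Instances that mention a negative time are not used. The set $Q(D)$ consists of the output facts entailed over $D$.

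We use two elementary properties. A derivation of a fact at time $\tau$ mentions no later time. If a program mentions no objects, entailment is preserved by *homomorphisms*, that is, by maps on objects that send facts to facts and leave time unchanged.

**Window validity.** Let $\mathcal D$ be a class of datasets that is closed under taking subsets and adding temporal facts without objects. We write $Q_1\sqsubseteq_{\mathcal D}Q_2$ if $Q_1(D)\subseteq Q_2(D)$ for all $D\in\mathcal D$.

The algorithm of Ronca et al. stores the background, together with all given and derived facts that are at most $w$ steps old. The size $w$ is *valid* if the algorithm outputs exactly $Q(D)$ for every $D\in\mathcal D$. We need two of their results.

**Proposition 2** (Ronca et al. 2018, Corollary 9). *A size $w$ is valid for $Q$ and $\mathcal D$ if and only if $Q\sqsubseteq_{\mathcal D}Q^w$.*

**Theorem 3** (Ronca et al. 2018, Theorems 16, 18 and 19). *Let numbers be written in unary, and let $\mathcal D$ consist of the datasets over a fixed finite set of objects. Then window validity is ExpSpace-complete. It is PSpace-complete if the number of object variables per rule is bounded by a constant.*

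## 3 Queries with Open Positions

An application often knows some of its value ranges, such as status codes, without knowing all its objects. The next definition records this partial knowledge.

**Definition 4.** A *declaration* for a query consists of a finite set $O$ of objects and a marking of each object position of each predicate as *open* or *closed*. A variable in a closed position of a rule head must occur in a closed position of the body. A dataset is *admissible* if its closed positions contain only objects from $O$.

The *width* of a predicate is its number of open positions. For $k,\ell\in\mathbb N\cup\{\infty\}$, a query with a declaration is a *$(k,\ell)$-query* if

- every recursive predicate has width at most $k$, and
- every rigid EDB predicate has width at most $\ell$.

It is *strict* if every IDB predicate other than the output has width at most $k$. It is *$v$-bounded* if it is strict, its numbers are written in unary, and each rule has at most $v$ object variables.

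The problem $\mathrm{Window}(k,\ell)$ asks whether a given $w$ is valid for a given $(k,\ell)$-query over the admissible datasets.

The definition places no restriction on stream predicates. Rule bodies need not be linear, connected or guarded.

**Example 5.** Closing all positions makes any query a strict $(0,0)$-query, and gives the problem of Theorem 3. With all positions open, Example 1 is a strict $(1,0)$-query, and every non-recursive query is a $(0,\infty)$-query. To apply Theorem 3 to the intrusion detection query of Ronca et al. (2018, Example 1), one must fix both the warning levels and the network nodes. That query is a $(1,0)$-query as soon as the warning levels are fixed.

**Theorem 6.** *$\mathrm{Window}(k,\ell)$ is decidable if and only if $k=0$, or $k=1$ and $\ell\le1$. In the decidable cases it is complete for the classes below. The first two rows hold for both unary and binary numbers, and the third holds for every fixed $v\ge2$.*

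| Queries | $k=0,\ \ell=0$ | $k=0,\ \ell\ge1$ | $k=1,\ \ell\le1$ | other $k,\ell$ |
|---|---|---|---|---|
| all | ExpSpace | co2NExp | 3ExpSpace | undecidable |
| strict | ExpSpace | ExpSpace | 2ExpSpace | undecidable |
| $v$-bounded | PSpace | PSpace | ExpSpace | undecidable |

Theorem 3 is the special case of the first column in which no position is open.

## 4 Window Validity for an Unbounded Object Domain

### 4.1 Decidability and Upper Bounds

By Proposition 2, it suffices to decide containment. We first remove the declaration and the wide non-recursive predicates.

A pair $(\Pi_1,\Pi_2)$ of programs is *normal* for $(k,\ell)$ if the following conditions hold.

- The programs mention no objects and share no IDB predicates.
- Every IDB predicate is temporal and has at most $k$ object arguments.
- Every rigid EDB predicate has at most $\ell$ arguments.
- Each $\Pi_i$ comes with a goal predicate $G_i$ that has no object arguments.

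In normal pairs we allow $t$ to be absent from a body, in which case it ranges over all time points. A *counterexample* is a dataset $D$ and a time $T$ such that $\Pi_1\cup D\models G_1(T)$ and $\Pi_2\cup D\not\models G_2(T)$.

We measure a normal pair by three numbers. Its total size is $m$, and each rule has at most $v$ object variables. The number $s$ bounds the length and radius of each rule, the number of predicates, and the space needed to enumerate the rules.

**Lemma 7.** *Let $k\le1$, and let $Q_1,Q_2$ be $(k,\ell)$-queries with a common output predicate and declaration. One can construct at most exponentially many normal pairs, one at a time, such that $Q_1\not\sqsubseteq Q_2$ over admissible datasets if and only if one of the pairs has a counterexample. The following bounds hold in terms of the input size.*

| Queries | $s$ | $m$ | $v$ |
|---|---|---|---|
| all | exponential | doubly exponential | exponential |
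| strict | exponential | exponential | polynomial |
| $v$-bounded | polynomial | polynomial | constant |

*Proof sketch.* Choose the answer tuple and unfold the IDB predicates of width greater than $k$. Then ground the closed positions and move the named objects into predicate names. ∎

**Theorem 8.** *The upper bounds of Theorem 6 hold for $k=0$.*

*Proof sketch.* In a counterexample, different rule applications of $\Pi_1$ can be given disjoint sets of objects. Only the applications near the current time contribute stream facts to a match of $\Pi_2$. The remaining ones matter only through their background facts, which we guess at the start. ∎

For $k=1$, an object may stay relevant for arbitrarily long, and arbitrarily many objects may be relevant at once.

**Theorem 9.** *For a normal pair with $k=\ell=1$, the existence of a counterexample is decidable in space $2^{\mathrm{poly}(m,\,s,\,(v+2)^v)}$. Hence the upper bounds of Theorem 6 hold for $k=1$ and $\ell\le1$.*

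*Proof sketch.* The *type* of an object at a time point lists the pieces of $\Pi_2$-bodies that match at that object at nearby times. We guess the set of types present at each time point, and check that every IDB fact of $\Pi_1$ that they claim has a well-founded justification.

From such a sequence we rebuild a dataset in which each rule application shares just one object with the applications created before it. Every match of $\Pi_2$ in this dataset decomposes into pieces that the types already record. Thus $\Pi_2$ derives nothing beyond what was guessed. ∎

### 4.2 Lower Bounds

The ExpSpace and PSpace lower bounds for $k=0$ come from Theorem 3. All our other reductions use queries of radius two and ask about $w=1$.

**Theorem 10.** *$\mathrm{Window}(1,0)$ is 3ExpSpace-hard. It is 2ExpSpace-hard for strict queries and ExpSpace-hard for $1$-bounded queries. All three bounds hold without closed positions or rigid predicates.*

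*Proof sketch.* We lay out the computation of a Turing machine along the timeline, using $N$ time points per configuration. An object carries each symbol to the next configuration, and a binary counter attached to the object checks the length of its journey. The counter has $n$, $2^n$ or $2^{2^n}$ bits, depending on the class of queries. ∎

By the space hierarchy theorem, even the strict case has no polynomial-time reduction to the fixed-domain problem.

**Theorem 11.** *$\mathrm{Window}(0,1)$ is co2NExp-hard.*

*Proof sketch.* Recursive rules of width zero enumerate the cells of a torus of doubly exponential size. For each cell they require a background object that stores its coordinates and its tile. Non-recursive rules detect objects with equal coordinates and different tiles. ∎

### 4.3 Undecidability

Without time, containment of monadic Datalog is decidable over EDB predicates of any arity (Cosmadakis et al. 1988). With time, one binary background predicate destroys decidability.

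**Theorem 12.** *$\mathrm{Window}(1,2)$ and $\mathrm{Window}(2,0)$ are undecidable, even for $2$-bounded queries without closed positions.*

*Proof sketch.* A binary relation that persists over time links objects into the tape of a Turing machine. The relation can be supplied by the background or maintained by a recursive rule. ∎

The classes in Theorem 6 grow with $k$ and $\ell$, and from the bottom row to the top row. Theorem 6 therefore follows from Theorems 3 and 8–12. Our upper bounds are proved for containment, and validity reduces to containment, so we also obtain the following.

**Corollary 13.** *The classification in Theorem 6 also holds for containment, over admissible datasets, between two $(k,\ell)$-queries with a common output predicate and declaration.*

## 5 Related Work

The closest work is that of Ronca et al. (2018), whose fixed-domain theorem we extend. They also prove coNExp-completeness for non-recursive queries, which is sharper on that subclass than our bound for $(0,\infty)$-queries. Ronca (2019) and Ronca et al. (2022) develop the framework further and study the delay caused by rules that propagate into the past. To our knowledge, their decidability results for recursive window validity also assume a fixed domain. We claim no novelty for binary coding in the fixed-domain case.

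Artale et al. (2025) study linear, connected monadic Datalog with temporal operators; see also Gnatenko (2026). Their problem is to determine the data complexity of a query. They obtain decision procedures for the next and previous operators, and undecidability for the eventuality operators.

Several of our tools come from non-temporal Datalog. Tree-shaped expansions go back to Cosmadakis et al. (1988). Chaudhuri and Vardi (1997) unfold non-recursive predicates and use repeated doubling for lower bounds. Comparing addresses in trees by conjunctive queries appears in Björklund, Martens and Schwentick (2008) and Benedikt, Bourhis and Senellart (2012). In Theorem 11, one part of the program demands a tiling while another finds errors, as in Benedikt and Gottlob (2010).

The sequences of sets of types in Theorem 9 adapt the quasimodels of Hodkinson, Wolter and Zakharyaschev (2000). Their monodic logic applies temporal operators only to formulas with at most one free variable. A body such as $\mathsf{Pay}(x,y,t-1)\land\mathsf{Pay}(x,y,t)$ violates this condition, and Claim 15 deals with such bodies. One counter per object is a familiar device in lower bounds for monodic logics (Hodkinson et al. 2003). Rigid binary relations are likewise a known cause of undecidability in temporal description logics (Lutz, Wolter and Zakharyaschev 2008).

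## 6 Conclusion and Future Work

We have determined the decidability and complexity of window validity for every pair of bounds on the widths of recursive and background predicates. If both widths are at most one, the problem is decidable over streams with arbitrary objects.

Restrictions other than width may give further decidable cases. One candidate is guarded recursion on wide predicates that stays within a single time point. It also remains to examine negation and rules that propagate into the past.

## A Appendix

### A.1 Proof of Lemma 7

Let $n$ be the input size. Let $C_0$ consist of $O$ and the objects mentioned in the queries. By induction on derivations, every fact entailed over an admissible dataset has members of $C_0$ in its closed positions.

**Choosing the answer.** Suppose that the output predicate $P$ has $e$ object arguments, and extend $C_0$ to $C$ by $e$ fresh objects. Permutations of objects that fix $C_0$ pointwise preserve admissibility and entailment. So if containment fails, it fails on some answer tuple $\mathbf c\in C^e$. We build one pair for each $\mathbf c$. Start by adding $P(\mathbf c,t)\to G_i(t)$ to $Q_i$ and renaming the IDB predicates of the two queries apart.

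**Unfolding.** The output predicate and the IDB predicates of width greater than $k$ are non-recursive. Repeatedly replace each body atom over such a predicate by the body of one of its rules, using a most general unifier, in all possible ways. Then delete the rules for these predicates.

This process terminates and preserves entailment for the remaining predicates. Negative times cause no difficulty, because each temporal rule has a temporal body atom no later than its head. Thus, if an unfolded instance has no negative time, neither do the atoms that were eliminated.

**Removing objects.** In each rule, substitute members of $C$ for any subset of the object variables, in all possible ways. Keep the instances that have no variable in a closed position and only members of $O$ in closed EDB positions. Then absorb the members of $C$ into predicate names. For example, $R(c,x,c',y,t)$ becomes $R_{c,*,c',*}(x,y,t)$.

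Translate facts in the same way, keeping the objects outside $C$ as arguments. This is a bijection between admissible datasets and those datasets over the resulting EDB signature that avoid $C$. It also translates derivations in both directions. The new programs mention no objects, so avoiding $C$ is no restriction. Each new predicate has at most as many object arguments as the width of the original predicate.

**Rigid IDB predicates.** Give every rigid IDB atom the time argument $t$. A formerly rigid fact is now entailed at all times if it was entailed before, and at no time otherwise. The pair is now normal.

**Size.** An unfolding tree has depth at most $n+1$ and branching at most $n$. Each resulting rule therefore has exponential length and radius, even if the input is in binary. There are at most doubly exponentially many rules, and they can be enumerated in exponential space. The number of predicates is $O(n(|C|+1)^n)$.

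For strict queries only $P$ is unfolded. Rules keep polynomial length, and their radius and number of variables do not grow. A rule with $v$ variables has at most $(|C|+1)^v$ instances. This gives the last two rows of the table. ∎

### A.2 Proof of Theorem 8

Let $(\Pi_1,\Pi_2)$ be normal with $k=0$, and let $\rho\le s$ bound the radii of its rules.

A *schedule* is a sequence $R_0,R_1,\dots$ of sets of $\Pi_1$-rules, all but finitely many of them empty. The rules in $R_\tau$ must have distinct head predicates and radius at most $\tau$. They must also admit an order with the following property: if $P(t-d)$ is an IDB body atom of $r\in R_\tau$, then $P$ heads a rule of $R_{\tau-d}$, and that rule precedes $r$ when $d=0$.

The *block* of $r\in R_\tau$ consists of the EDB body atoms of $r$, with $t$ replaced by $\tau$ and the object variables replaced by fresh objects. A set $B$ of rigid facts *covers* $r$ if the rigid body atoms of $r$ map homomorphically into $B$. Let $D(R,B)$ be the union of $B$ and all blocks, taken on pairwise disjoint sets of objects.

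**Claim 14.** *A counterexample exists if and only if there are a set $B$, a schedule $R$ of rules covered by $B$, and a time $T$ such that $G_1$ heads a rule of $R_T$ and $\Pi_2\cup D(R,B)\not\models G_2(T)$. The set $B$ can be chosen of size polynomial in $m$, and polynomial in $s$ if $\ell=0$.*

*Proof.* Over $D(R,B)$, the program $\Pi_1$ entails the head of every scheduled rule at its scheduled time. This gives the "if" direction.

Conversely, let $(D,T)$ be a counterexample. For each IDB fact of $\Pi_1$ entailed at a time $\tau\le T$, choose a derivation of minimum height and put its last rule into $R_\tau$. Ordering by height shows that $R$ is a schedule. Let $B$ contain one copy, on fresh objects, of the rigid body atoms of each rule that occurs in $R$.

The chosen rule instances define a homomorphism from $D(R,B)$ to $D$. Hence $\Pi_2$ does not entail $G_2(T)$ over $D(R,B)$. The size of $B$ is polynomial in $m$. If $\ell=0$, then $B$ consists of at most $s$ nullary facts. ∎

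Consider a match of a $\Pi_2$-body at time $\tau$ over $D(R,B)$. A block scheduled outside $[\tau-\rho,\tau+\rho]$ can contribute only rigid facts to this match. Such a block shares no objects with the rest of the dataset, so its part of the match can be moved into $B$. The consequences of $\Pi_2$ at $\tau$ are therefore determined by $B$, the sets $R_{\tau-\rho},\dots,R_{\tau+\rho}$, and the consequences of $\Pi_2$ in $[\tau-\rho,\tau-1]$.

The algorithm first guesses $B$. It then guesses the schedule one set at a time, staying $\rho$ steps ahead of $\tau$, and checks the schedule and covering conditions for each new set. It stores only the information just listed, with times relative to $\tau$, and the number $\min(\tau,\rho)$. It accepts when $G_1$ heads a rule of $R_\tau$ but $G_2(\tau)$ has not been derived.

Apart from $B$, a configuration has size polynomial in $s$. By trying all rules and assignments, the algorithm runs in space polynomial in $s$ and the size of $B$. Lemma 7 and Savitch's theorem give the ExpSpace and PSpace bounds.

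In the remaining case, $B$ has doubly exponential size. Once $B$ is chosen, there are $2^{\mathrm{poly}(s)}$ configurations, and a transition can be checked in time $(m+s)^{\mathrm{poly}(s)}$. Both quantities are doubly exponential. Guessing the pair and $B$, and then searching the configuration graph, puts non-containment in 2NExp. ∎

### A.3 Proof of Theorem 9

Let $\rho$ bound the radii of the rules, with $1\le\rho\le s$. List the object variables of each $\Pi_1$-rule as $x_1,\dots,x_j$. Here $x_1$ is the head variable if there is one, and an additional unused variable otherwise. Let $E_r$ be the conjunction of the EDB body atoms of $r$.

#### Certificate Construction

A *pattern* is a formula $p(x,t)$ of one of two kinds.

- For each predicate $P$, the pattern $[P]$ is the $P$-atom whose object arguments, if any, all equal $x$, and whose time argument, if any, is $t$.
- Take a $\Pi_2$-rule and a partial map $g$ from its object variables to $\{x,y_1,\dots,y_v\}$. Conjoin the body atoms whose object variables all lie in the domain of $g$, apply $g$, and quantify the $y_i$ existentially. The empty conjunction is true.

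There are at most $s+m(v+2)^v$ patterns. A pattern is *global* if $x$ does not occur in it. For a $\Pi_2$-rule $r$, let $p_r$ be the pattern that expresses its whole body, with the head variable, if any, renamed to $x$ and all other object variables quantified.

A *type* is a tuple $\theta=(\theta_{-\rho},\dots,\theta_\rho)$. Each component is a set of patterns or the symbol $\bot$, which marks a time outside the interval under consideration. We require $\theta_0\ne\bot$. Write $\theta(x)$ for the conjunction of all $p(x,t+i)$ with $p\in\theta_i$. Entailment between such formulas is ordinary first-order entailment, with the terms $t+i$ treated as distinct constants. It can be tested by searching for a homomorphism.

A type is *saturated* if it satisfies the following conditions.

- **(T1)** If $\theta(x)\models p(x,t+i)$ for a pattern $p$ and $\theta_i\ne\bot$, then $p\in\theta_i$.
- **(T2)** If $r\in\Pi_2$ has head predicate $P$ and $p_r\in\theta_0$, then $[P]\in\theta_0$.

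Types $\theta^1,\dots,\theta^j$ *fit* a $\Pi_1$-rule $r$ of radius $d$ if $\theta^1_{-d}\ne\bot$ and, for every pattern $p$ and all $h,i$ with $\theta^h_i\ne\bot$,

$$E_r\land\theta^1(x_1)\land\dots\land\theta^j(x_j)\models p(x_h,t+i)\quad\text{implies}\quad p\in\theta^h_i .$$

For a set $\Theta$ of types, let $J(\Theta)$ be the least set of pairs closed under the following step. Suppose that $\theta^1,\dots,\theta^j\in\Theta$ fit a $\Pi_1$-rule with head predicate $P$. Consider each of its IDB body atoms, say with predicate $P'$, time $t-d$ and variable $x_h$, where we take $h=1$ if the atom has no object variable. Suppose that for each such atom

- $[P']\in\theta^h_{-d}$ if $d>0$, and
- $(\theta^h,P')\in J(\Theta)$ if $d=0$.

Then add $(\theta^1,P)$ to $J(\Theta)$.

A *state* is a non-empty set $\Theta$ of saturated types with two properties.

- **(S1)** The sets $\theta_0$, for $\theta\in\Theta$, all contain the same global patterns.
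- **(S2)** If $\theta\in\Theta$ and $[P]\in\theta_0$ for an IDB predicate $P$ of $\Pi_1$, then $(\theta,P)\in J(\Theta)$.

A type $\theta'$ *follows* $\theta$ if $\theta'_i=\theta_{i+1}$ for $-\rho\le i<\rho$. A *certificate* is a sequence of states $\Theta_0,\dots,\Theta_T$ such that the following hold.

- **(C1)** For $\tau<T$, each type in $\Theta_\tau$ is followed by one in $\Theta_{\tau+1}$, and each type in $\Theta_{\tau+1}$ follows one in $\Theta_\tau$.
- **(C2)** Types in $\Theta_0$ have $\bot$ at all negative indices. Types in $\Theta_T$ have $\bot$ at all positive indices.
- **(C3)** Some $\theta\in\Theta_T$ has $[G_1]\in\theta_0$ and $[G_2]\notin\theta_0$.

#### From a Counterexample to a Certificate

Let $(D,T)$ be a counterexample, and let $I$ be the set of facts entailed by $\Pi_1\cup\Pi_2\cup D$. Let $\Delta$ be a non-empty set of objects that includes those of $D$.

For $a\in\Delta$ and $\tau\in[0,T]$, define the type of $(a,\tau)$ as follows. If $\tau+i\in[0,T]$, component $i$ consists of the patterns true in $I$ at $(a,\tau+i)$. Otherwise it is $\bot$. Let $\Theta_\tau$ collect the types of the pairs $(a,\tau)$ with $a\in\Delta$. Conditions (T1), (T2), (S1) and (C1)–(C3) hold by construction.

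Suppose that the body of a $\Pi_1$-rule matches in $I$ at time $\tau$. The types of the objects assigned to $x_1,\dots,x_j$ then fit the rule, because consequences of true formulas are true. This holds even if some of the objects coincide, and an unused $x_1$ may be assigned any object. Induction on the height of derivations now gives (S2).

#### From a Certificate to a Counterexample

A *run* chooses one type from each $\Theta_\tau$ so that each chosen type follows the previous one. By (C1), every type in every state lies on a run. We will create objects and attach a run to each. Let $\lambda_a(\tau)$ be component zero of the type of $a$ at $\tau$. By the definition of a run and (C2), component $i$ of that type is $\lambda_a(\tau+i)$ if $\tau+i\in[0,T]$, and is $\bot$ otherwise.

Define a recursive procedure $\mathrm{Build}(P,a,\tau)$. Its precondition is that $(\theta^1,P)\in J(\Theta_\tau)$, where $\theta^1$ is the type of $a$ at $\tau$.

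1. Choose the rule $r$ and the types $\theta^1,\dots,\theta^j$ that first put this pair into $J(\Theta_\tau)$.
2. Set $a_1=a$. For $h>1$, create a fresh object $a_h$ whose run has type $\theta^h$ at $\tau$.
3. Create a *block* with time $\tau$, objects $a_1,\dots,a_j$, and facts $E_r[x_h\mapsto a_h,\ t\mapsto\tau]$.
4. For each IDB body atom of $r$, with $P',h,d$ as in the definition of $J$, call $\mathrm{Build}(P',a_h,\tau-d)$.

Since the types fit $r$, no negative time occurs. The recursive calls meet the precondition, by (S2) when $d>0$ and by the choice of $r$ when $d=0$. Each call either lowers the time or moves to an earlier stage in the construction of $J(\Theta_\tau)$. So the procedure terminates.

Call $\mathrm{Build}(G_1,a,T)$ for an object $a$ whose run ends in the type given by (C3). Let $D$ consist of the facts of all blocks. The call tree is a derivation, so $\Pi_1\cup D\models G_1(T)$. The objects of a block are distinct, and exactly one of them existed before the block was created. Hence the bipartite graph that joins each block to its objects is a tree.

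Extend $D$ to a set $I$ by adding $[P](a,\tau)$ whenever $P$ is an IDB predicate of $\Pi_2$ and $[P]\in\lambda_a(\tau)$. This set has the following property.

> $(\dagger)$ If a $P$-fact of $I$ mentions no object other than $b$, then $[P]\in\lambda_b(\sigma)$. Here $\sigma$ is the time of the fact, or any time in $[0,T]$ if the fact is rigid.

An IDB fact is recorded in this way by definition. An EDB fact is recorded because the types of its block fit the rule and the objects of the block are distinct. If the fact is rigid, (T1) and $\rho\ge1$ carry the record along the whole run. If it has no objects, (S1) carries the record to every object.

**Claim 15.** *If the body of a $\Pi_2$-rule matches in $I$ at a time $\tau\in[0,T]$, then the corresponding head fact is in $I$.*

*Proof.* Let $r$ be the rule and let $S$ be the set of facts used by the match. Let $a$ be the value of the head variable, or any created object if there is no head variable.

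For a set $U$ of objects and an object $b$, form $\varphi(U,b)$ as follows. Conjoin the facts of $S$ that mention no object outside $U$, and replace all objects other than $b$ by existentially quantified variables. Restricting the match to the variables sent into $U$ shows that $\varphi(U,b)$ is $p(b,\tau)$ for some pattern $p$, up to renaming of bound variables and repetition of atoms. Say that $b$ *records* $U$ if $p\in\lambda_b(\tau)$. By (T1), the choice of $p$ does not matter. By $(\dagger)$ and (T1), every $b$ records $\{b\}$.

Delete from the tree all blocks whose time lies outside $[\tau-\rho,\tau+\rho]$. Since $k=\ell=1$, a fact of $S$ with two distinct objects is a temporal EDB fact. Its time lies in $[\tau-\rho,\tau]$, so it belongs to a remaining block. Root each component of the resulting forest at an object, choosing $a$ as one of the roots. Let $U_b$ be the set of objects in the subtree of $b$.

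We show, from the leaves upwards, that $b$ records $U_b$. Let $K$ be a child block of $b$, with time $\sigma$ and other objects $c_1,\dots,c_e$. Put

$$U_K=\{b\}\cup U_{c_1}\cup\dots\cup U_{c_e}.$$

A fact of $S$ whose objects lie in $U_K$ either belongs to $K$, or has all its objects in $\{b\}$, or has all its objects in a single $U_{c_h}$. The sets $U_{c_h}$ are pairwise disjoint, and $U_{c_h}$ meets the objects of $K$ only in $c_h$. Therefore the facts of $K$, together with $\varphi(\{b\},b)$ and the formulas $\varphi(U_{c_h},c_h)$, entail $\varphi(U_K,b)$.

By the induction hypothesis, the patterns of these premises occur in component $\tau-\sigma$ of the types that the objects of $K$ have at time $\sigma$. Those types fit the rule of $K$, and the objects of $K$ correspond bijectively to its variables. So $b$ records $U_K$. For different child blocks, the sets $U_K$ meet only in $b$, and no fact of $S$ joins two of these sets outside $b$. Hence (T1) shows that $b$ records $U_b$.

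Now let $c\ne a$ be another root. The formula $\varphi(U_c,c)$ entails $\varphi(U_c,a)$, whose pattern is global because $a\notin U_c$. By (T1) and (S1), $a$ records $U_c$. Every fact of $S$ lies within one component. Thus the formulas $\varphi(U_c,a)$, taken over all roots $c$ including $a$, entail $p_r(a,\tau)$. By (T1) and (T2), the head fact is in $I$. ∎

By Claim 15, $I$ contains every consequence of $\Pi_2\cup D$ up to time $T$. By (C3) and (S1), it does not contain $G_2(T)$. So $(D,T)$ is a counterexample.

#### Proof of the Main Claim

If there are $q$ patterns, there are at most $(2^q+1)^{2\rho+1}$ types. A state can therefore be stored within the stated space bound. Its conditions can be checked within the same bound, computing $J$ by iteration over all rules and tuples of types.

Guess a certificate one state at a time, keeping two consecutive states in memory. Savitch's theorem removes the nondeterminism. For the three rows of Lemma 7, the resulting space bound is triply, doubly and singly exponential, respectively. ∎

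### A.4 Conventions for the Reductions

Each reduction defines a program of radius one with IDB atoms $\mathsf{Acc}(t)$ and $\mathsf{Veto}(t)$. We turn it into a query with output $G$ by adding

$$\mathsf{Acc}(t-2)\to G(t),\qquad \mathsf{Veto}(t)\to G(t).$$

A *witness* is an admissible dataset and a time $T$ such that $\mathsf{Acc}(T)$ is entailed and $\mathsf{Veto}(T+2)$ is not. By Proposition 2, the window size one is invalid exactly when a witness exists.

In A.5 and A.6 the program also contains the following rules, where $\mathsf{Start}$ is EDB.

$$
\begin{aligned}
\mathsf{Start}(t-1)&\to\mathsf{Late}(t), & \mathsf{Late}(t-1)&\to\mathsf{Late}(t),\\
\mathsf{Late}(t)\land\mathsf{Start}(t)&\to\mathsf{Veto}(t), & \mathsf{Veto}(t-1)&\to\mathsf{Veto}(t).
\end{aligned}
$$

With these rules, a witness has no entailed $\mathsf{Veto}$ fact and at most one $\mathsf{Start}$ fact in $[0,T]$.

Our Turing machines are deterministic, have one tape, and never move left of the first cell. For $N\ge2$, let $M_N$ be the machine $M$ confined to $N-1$ cells. If it tries to move past the last cell, it instead idles forever in a non-halting state. Halting configurations repeat forever.

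Let $\Gamma$ consist of $\#$, the tape symbols including the blank $\square$, and the pairs of a state and a tape symbol. Write each configuration as $\#$ followed by its $N-1$ cells. Concatenating the configurations of $M_N$ gives a word $\gamma_0\gamma_1\cdots$. There is a function $f:\Gamma^3\to\Gamma$, computable from $M$ and independent of $N$, such that

$$\gamma_{i+N}=f(\gamma_{i-1},\gamma_i,\gamma_{i+1})\qquad\text{for all } i\ge1.$$

### A.5 Proof of Theorem 10

#### Timer Construction

An *$N$-timer* is a program that may derive $\mathsf{Veto}$. It has EDB atoms $\mathsf{Init}(x,t)$ and $\mathsf{Stop}(x,t)$ and a further atom $\mathsf{Full}(x,t)$, and it satisfies two conditions.

- **(A)** Suppose that a dataset entails $\mathsf{Init}(o,\sigma)$, entails $\mathsf{Full}(o,\cdot)$ throughout $[\sigma,\tau]$, and entails no $\mathsf{Veto}$ fact up to $\tau$. Then $\tau-\sigma\le N-1$, with equality if $\mathsf{Stop}(o,\tau)$ holds.
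- **(B)** For every finite set $Z$ of times, there is a dataset that entails no $\mathsf{Veto}$ fact and has the following property. For each $\sigma\in Z$, some object $o$ satisfies $\mathsf{Init}(o,\sigma)$, $\mathsf{Stop}(o,\sigma+N-1)$, and $\mathsf{Full}(o,\cdot)$ throughout $[\sigma,\sigma+N-1]$.

**Claim 16.** *For $n\ge1$, one can construct in time polynomial in $n$ a $2^L$-timer of radius one, without closed positions or rigid predicates, in each of these cases:*

1. *$L=n$, and each rule has one object variable and each predicate has width at most one;*
2. *$L=2^n$, and every IDB predicate has width at most one;*
3. *$L=2^{2^n}$, and every recursive predicate has width at most one.*

*Proof.* Put $N=2^L$. Throughout the proof, $b$ and $c$ range over $\{0,1\}$. We write $bc$ for their product and $b\oplus c$ for their sum modulo two.

*Case 1.* Let $\mathsf{Full}$ be EDB, and take these rules for $0\le i<L$.

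$$
\begin{aligned}
\mathsf{Init}(x,t)&\to\mathsf{Bit}^i_0(x,t)\\
\mathsf{Full}(x,t)&\to\mathsf{Car}^0_1(x,t)\\
\mathsf{Bit}^i_b(x,t)\land\mathsf{Car}^i_c(x,t)&\to\mathsf{Car}^{i+1}_{bc}(x,t)\\
\mathsf{Bit}^i_b(x,t-1)\land\mathsf{Car}^i_c(x,t-1)\land\mathsf{Full}(x,t)&\to\mathsf{Bit}^i_{b\oplus c}(x,t)\\
\mathsf{Car}^L_1(x,t-1)\land\mathsf{Full}(x,t)&\to\mathsf{Veto}(t)\\
\mathsf{Stop}(x,t)\land\mathsf{Bit}^i_0(x,t)&\to\mathsf{Veto}(t)
\end{aligned}
$$

Assume the hypotheses of (A). By induction on $j\le\min(\tau-\sigma,N-1)$, the rules derive at $(o,\sigma+j)$ the bits of $j$ and the carries that arise when one is added to $j$. The fifth rule then excludes $\tau-\sigma\ge N$. The sixth excludes stopping at a value below $N-1$.

For (B), use a different object for each $\sigma\in Z$ and include only the required facts. Each object then receives exactly the intended bits and carries, so neither veto rule applies.

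*Cases 2 and 3.* Write $L=2^h$, so that $h=n$ or $h=2^n$. We store the bits at the leaves of a binary tree of height $h$. An EDB atom $\mathsf{Ch}(y,u,z,t)$ represents an edge from $y$ to $z$ with label $u$ at time $t$. The intended labels are the objects $0$ and $1$. A word in $\{0,1\}^h$, read with its most significant digit first, is the address of a bit.

We use four abbreviations. Each asserts that there are two paths of length $h$, one from $x$ to $y$ and one from $x$ to $z$.

- $\mathsf{Eq}[x;y,z]$: both paths are at time $t$ and have the same label word.
- $\mathsf{Prev}[x;y,z]$: they have the same label word, the first at time $t-1$ and the second at time $t$.
- $\mathsf{Wrap}[x;y,z]$: both are at time $t$, with label words $1^h$ and $0^h$.
- $\mathsf{Succ}[x;y,z]$: both are at time $t$, with label words $u01^j$ and $u10^j$ for some $u$ and $j$.

The counter rules are as follows.

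$$
\begin{aligned}
\mathsf{Init}(x,t)\land\mathsf{Eq}[x;y,y]&\to\mathsf{Bit}_0(y,t)\\
\mathsf{Wrap}[x;y,z]&\to\mathsf{Car}_1(z,t)\\
\mathsf{Succ}[x;y,z]\land\mathsf{Bit}_b(y,t)\land\mathsf{Car}_c(y,t)&\to\mathsf{Car}_{bc}(z,t)\\
\mathsf{Prev}[x;y,z]\land\mathsf{Bit}_b(y,t-1)\land\mathsf{Car}_c(y,t-1)&\to\mathsf{Bit}_{b\oplus c}(z,t)\\
\mathsf{Wrap}[x;y,z]\land\mathsf{Bit}_1(y,t)\land\mathsf{Car}_1(y,t)&\to\mathsf{Max}(x,t)\\
\mathsf{Max}(x,t-1)\land\mathsf{Full}(x,t)&\to\mathsf{Veto}(t)\\
\mathsf{Stop}(x,t)\land\mathsf{Eq}[x;y,y]\land\mathsf{Bit}_0(y,t)&\to\mathsf{Veto}(t)
\end{aligned}
$$

For $h=n$, each of the first three abbreviations is a conjunction of $2n$ edge atoms. The fourth is a disjunction of $n$ such conjunctions, and we use one rule for each disjunct. With $\mathsf{Leaf}$ an EDB predicate, add $\mathsf{Leaf}(y,t)\to\mathsf{Tree}_0(y,t)$ and, for $i<n$,

$$\mathsf{Ch}(y,0,z,t)\land\mathsf{Ch}(y,1,z',t)\land\mathsf{Tree}_i(z,t)\land\mathsf{Tree}_i(z',t)\to\mathsf{Tree}_{i+1}(y,t).$$

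Let $\mathsf{Full}$ be $\mathsf{Tree}_n$.

For $h=2^n$, introduce non-recursive predicates $X_i(y,y',z,z',t)$ for each abbreviation $X$ and each $i\le n$. They express the same relation between a path from $y$ to $z$ and a path from $y'$ to $z'$, both of length $2^i$. Each $X_0$ is defined by two edge atoms. Write $X\circ Y$ for the body

$$X(y,y',u,u',t)\land Y(u,u',z,z',t).$$

For $X\in\{\mathsf{Eq},\mathsf{Prev},\mathsf{Wrap}\}$, define $X_{i+1}$ by the body $X_i\circ X_i$. Define $\mathsf{Succ}_{i+1}$ by the two bodies $\mathsf{Eq}_i\circ\mathsf{Succ}_i$ and $\mathsf{Succ}_i\circ\mathsf{Wrap}_i$. Then $X[x;y,z]$ stands for $X_n(x,x,y,z,t)$.

In this case, use the two tree rules with their subscripts removed. With $\mathsf{Root}$ an EDB predicate, add the following rules for $i<n$.

$$
\begin{aligned}
\mathsf{Root}(x,t)\land\mathsf{Tree}(x,t)&\to\mathsf{Full}(x,t)\\
\mathsf{Leaf}(y,t)&\to\mathsf{Near}_0(y,t)\\
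\mathsf{Near}_i(y,t)&\to\mathsf{Near}_{i+1}(y,t)\\
\mathsf{Eq}_i(y,y,z,z,t)\land\mathsf{Near}_i(z,t)&\to\mathsf{Near}_{i+1}(y,t)\\
\mathsf{Root}(x,t)\land\mathsf{Near}_n(x,t)&\to\mathsf{Veto}(t)
\end{aligned}
$$

Here $\mathsf{Near}_i(y,t)$ holds exactly when a path of length less than $2^i$ leads from $y$ to a $\mathsf{Leaf}$ object at time $t$.

For both values of $h$, if $\mathsf{Full}(o,\tau)$ holds and $\mathsf{Veto}(\tau)$ does not, then every address labels some path from $o$ at time $\tau$. To find this path, follow a derivation of the tree fact according to the address. The derivation cannot end in a leaf before $h$ steps.

Now assume the hypotheses of (A), and let $j\le\min(\tau-\sigma,N-1)$. At time $\sigma+j$, *every* endpoint of a path from $o$ with address $i$ receives bit $i$ of $j$. It also receives the carry into position $i$ that arises when one is added to $j$. This follows by induction on $j$, using the first and fourth counter rules for the bits. For the carries, use the second and third rules and an inner induction on $i$. Paths may overlap and further facts may be derived, but that does not affect these derivations. The last three counter rules now give (A), as in Case 1.

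For (B), take a different object $o$ for each $\sigma\in Z$, with the required $\mathsf{Init}$ and $\mathsf{Stop}$ facts. At each time in $[\sigma,\sigma+N-1]$, attach to $o$ a complete labelled binary tree of height $h$ whose other nodes are fresh. Mark its root by $\mathsf{Root}$ and its leaves by $\mathsf{Leaf}$.

Paths of length $h$ now lead only from roots to leaves, and each address determines one leaf per tree. Hence exactly the intended bits and carries are derived. The predicate $\mathsf{Full}$ holds of $o$ exactly during its interval, and $\mathsf{Max}$ holds only at the end of it. No leaf is closer than $h$ to a root. So no veto rule applies. ∎

#### Query Construction

Consider the three cases of Claim 16 in turn. Let $M$ decide a language that is complete for ExpSpace, 2ExpSpace or 3ExpSpace, respectively. Given an input of length $e\ge1$, choose $n$ polynomial in $e$ so that, for $N=2^L$, the number $N-1$ exceeds both $e$ and the space used by $M$. The symbols $\gamma_0,\dots,\gamma_e$ are determined by the input. The symbols $\gamma_{e+1},\dots,\gamma_{N-1}$ are blank, and $\gamma_N=\#$.

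Take the $N$-timer, the rules of A.4, and the rules below. Here $a,b,c\in\Gamma$ and $g\in\Gamma\cup\{*\}$.

$$
\begin{aligned}
\mathsf{Start}(t)&\to\mathsf{Pos}_0(t)\\
\mathsf{Pos}_i(t-1)&\to\mathsf{Pos}_{\min(i+1,\,e+1)}(t)&&(0\le i\le e+1)\\
\mathsf{Pos}_i(t)&\to\mathsf{Sym}_{\gamma_i}(t)&&(0\le i\le e)\\
\mathsf{Start}(t)&\to\mathsf{Src}_*(t)\\
\mathsf{Pos}_1(t)&\to\mathsf{Src}_\#(t)\\
\mathsf{Sym}_a(t-1)\land\mathsf{Sym}_b(t)&\to\mathsf{Pair}_{a,b}(t)\\
\mathsf{Pair}_{a,b}(t-1)\land\mathsf{Sym}_c(t)&\to\mathsf{Src}_{f(a,b,c)}(t)\\
\mathsf{Src}_g(t)\land\mathsf{Init}(x,t)\land\mathsf{Full}(x,t)&\to\mathsf{Run}_g(x,t)\\
\mathsf{Run}_g(x,t-1)\land\mathsf{Full}(x,t)&\to\mathsf{Run}_g(x,t)\\
\mathsf{Run}_a(x,t)\land\mathsf{Stop}(x,t)&\to\mathsf{Sym}_a(t)\\
\mathsf{Run}_*(x,t)\land\mathsf{Pos}_{e+1}(t)&\to\mathsf{Sym}_\square(t)\\
\mathsf{Sym}_a(t)&\to\mathsf{Acc}(t)&&(a\text{ contains an accepting state})
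\end{aligned}
$$

The result is a $(1,0)$-query of polynomial size. It is $1$-bounded in Case 1 and strict in Case 2.

#### Correctness of the Construction

Suppose that a witness exists, with time $T$. Every derivation of $\mathsf{Acc}(T)$ uses a $\mathsf{Start}$ fact, so there is exactly one in $[0,T]$, say at $\tau_0$. We prove two statements for times up to $T$, by simultaneous induction on derivations.

- If $\mathsf{Sym}_a(\tau_0+i)$ is entailed, then $i\ge0$ and $a=\gamma_i$.
- If $\mathsf{Src}_a(\tau_0+i)$ is entailed with $a\in\Gamma$, then $i\ge1$ and $a=\gamma_{i+N-1}$.

Both are immediate for facts obtained directly from a single $\mathsf{Pos}$ atom. Any other $\mathsf{Src}_a$ fact has $i\ge2$ and $a=f(\gamma_{i-2},\gamma_{i-1},\gamma_i)=\gamma_{i+N-1}$.

A $\mathsf{Sym}_a$ fact obtained from $\mathsf{Run}_a$ and $\mathsf{Stop}$ goes back to a $\mathsf{Src}_a$ fact. By (A), that fact holds exactly $N-1$ steps earlier, as required. A $\mathsf{Sym}_\square$ fact obtained from $\mathsf{Run}_*$ has $i\ge e+1$ because of $\mathsf{Pos}_{e+1}$, and $i\le N-1$ by (A). So $\gamma_i=\square$.

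This completes the induction. Since $\mathsf{Acc}(T)$ is entailed, $M$ accepts.

Conversely, suppose that $\gamma_T$ contains an accepting state. Take the dataset constructed for (B) with $Z=[0,T]$, and add $\mathsf{Start}(0)$ as its only $\mathsf{Start}$ fact. No veto is entailed. By induction on $i\le T$, the fact $\mathsf{Sym}_{\gamma_i}(i)$ is entailed:

- for $i\le e$, it comes from $\mathsf{Pos}_i$;
- for $e<i<N$, it comes from the object initialised at time zero;
- for $i\ge N$, it comes from $\mathsf{Src}_{\gamma_i}(i-N+1)$ and the object initialised at that time.

Hence $\mathsf{Acc}(T)$ is entailed, and we have a witness.

The window is thus invalid exactly when $M$ accepts. Deterministic space classes are closed under complement, so the theorem follows. ∎

### A.6 Proof of Theorem 11

We reduce from the following problem. The input is a finite set of tiles, two binary relations $H,V$ on tiles, and a non-empty word $w_0\dots w_{n-1}$ of tiles. Put $N=2^{2^n}$. The question is whether $\mathbb Z_N^2$ can be tiled so that horizontal neighbours are in $H$, vertical neighbours are in $V$, and cell $(j,0)$ carries $w_j$ for $j<n$. This problem is 2NExp-hard, by the encoding of nondeterministic machines into torus tilings (Börger, Grädel and Gurevich 1997, Theorem 6.1.2) and padding.

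#### Query Construction

Let $O=\{0,1\}$. The tuples $\mathbf i,\mathbf j$ have length $n$, occupy closed positions, and address the $2^n$ bits of a coordinate. Non-recursive rigid rules with only closed positions define $\mathsf{Addr}(\mathbf i)$ for all addresses and $\mathsf{Next}(\mathbf i,\mathbf j)$ for consecutive addresses. For this, use two IDB facts $\mathsf{Dig}(0),\mathsf{Dig}(1)$ to bind the variables, with one rule for $\mathsf{Addr}$ and one rule for each shape $(u01^j,u10^j)$ of $\mathsf{Next}$.

For $Z\in\{X,Y\}$ and $b,c\in\{0,1\}$, take these rules.

$$
\begin{aligned}
\mathsf{Start}(t)\land\mathsf{Addr}(\mathbf i)&\to Z_0(\mathbf i,t)\\
Z_b(\mathbf 0,t)&\to\mathsf{Car}^Z_1(\mathbf 0,t)\\
Z_b(\mathbf i,t)\land\mathsf{Car}^Z_c(\mathbf i,t)\land\mathsf{Next}(\mathbf i,\mathbf j)&\to\mathsf{Car}^Z_{bc}(\mathbf j,t)\\
Z_b(\mathbf i,t)\land\mathsf{Car}^Z_c(\mathbf i,t)&\to Z^+_{b\oplus c}(\mathbf i,t)\\
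Z_b(\mathbf 1,t)\land\mathsf{Car}^Z_c(\mathbf 1,t)&\to\mathsf{Over}^Z_{bc}(t)\\
X^+_b(\mathbf i,t-1)&\to X_b(\mathbf i,t)\\
\mathsf{Over}^X_0(t-1)\land Y_b(\mathbf i,t-1)&\to Y_b(\mathbf i,t)\\
\mathsf{Over}^X_1(t-1)\land Y^+_b(\mathbf i,t-1)&\to Y_b(\mathbf i,t)
\end{aligned}
$$

Suppose that the only $\mathsf{Start}$ fact up to time $\tau_0+j$ is at $\tau_0$. By induction, at time $\tau_0+j$ the predicates for $X$ and $Y$ hold exactly the bits of $j\bmod N$ and $\lfloor j/N\rfloor\bmod N$. Those for $X^+$ and $Y^+$ hold exactly the bits of the successors modulo $N$. Moreover, $\mathsf{Over}^Z_1$ holds exactly when the value of $Z$ is $N-1$, and $\mathsf{Over}^Z_0$ holds exactly when it is not.

The background atoms are $\mathsf{Col}_b(x,\mathbf i)$, $\mathsf{Row}_b(x,\mathbf i)$, and $\mathsf{Tile}_a(x)$ for each tile $a$. Only the position of $x$ is open.

A condition $W_n(\mathbf z,\mathbf i)$ can be quantified over all addresses by the non-recursive rules

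$$W_{j+1}(\mathbf z,i_1,\dots,i_j,0)\land W_{j+1}(\mathbf z,i_1,\dots,i_j,1)\to W_j(\mathbf z,i_1,\dots,i_j)\qquad(j<n),$$

with a time argument added where needed. In this way we define the following non-recursive predicates.

- For $U\in\{X,X^+\}$ and $U'\in\{Y,Y^+\}$, the atom $\mathsf{At}^{U,U'}(x,t)$ says that for every $\mathbf i$ there are $b,c$ with $U_b(\mathbf i,t)$, $\mathsf{Col}_b(x,\mathbf i)$, $U'_c(\mathbf i,t)$ and $\mathsf{Row}_c(x,\mathbf i)$.
- The atom $\mathsf{Twin}(x,y)$ says that for every $\mathbf i$ there are $b,c$ with $\mathsf{Col}_b(x,\mathbf i)$, $\mathsf{Col}_b(y,\mathbf i)$, $\mathsf{Row}_c(x,\mathbf i)$ and $\mathsf{Row}_c(y,\mathbf i)$.

For all $(a,a')\in H$ and $(a,a'')\in V$, add

$$
\begin{aligned}
&\mathsf{At}^{X,Y}(x,t)\land\mathsf{At}^{X^+,Y}(y,t)\land\mathsf{At}^{X,Y^+}(z,t)\\
&\qquad\land\mathsf{Tile}_a(x)\land\mathsf{Tile}_{a'}(y)\land\mathsf{Tile}_{a''}(z)\to\mathsf{Good}_a(t).
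\end{aligned}
$$

Finally, add the rules of A.4 and the following rules.

$$
\begin{aligned}
\mathsf{Start}(t)\land\mathsf{Good}_{w_0}(t)&\to\mathsf{Ok}_0(t)\\
\mathsf{Ok}_{j-1}(t-1)\land\mathsf{Good}_{w_j}(t)&\to\mathsf{Ok}_j(t)&&(0<j<n)\\
\mathsf{Ok}_{n-1}(t-1)\land\mathsf{Good}_a(t)&\to\mathsf{Ok}_{n-1}(t)&&(\text{every tile }a)\\
\mathsf{Ok}_{n-1}(t)\land\mathsf{Over}^X_1(t)\land\mathsf{Over}^Y_1(t)&\to\mathsf{Acc}(t)\\
\mathsf{Start}(t)\land\mathsf{Twin}(x,y)\land\mathsf{Tile}_a(x)\land\mathsf{Tile}_{a'}(y)&\to\mathsf{Veto}(t)&&(a\ne a')
\end{aligned}
$$

All recursive predicates have width zero. So this is a $(0,1)$-query of polynomial size.

#### Correctness of the Construction

Given a tiling, create one background object per cell, with exactly the bits of its coordinates and its tile. Add $\mathsf{Start}(0)$. Distinct objects are not twins, so no veto is entailed. The fact $\mathsf{Acc}(N^2-1)$ is entailed, and we have a witness.

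Conversely, take a witness with time $T$. It has a unique $\mathsf{Start}$ fact in $[0,T]$, say at $\tau_0$. Say that an object *represents* a cell if its $\mathsf{Col}$ and $\mathsf{Row}$ facts include all the bits of that cell's coordinates. Any two representatives of a cell, equal or not, are twins. Since $\mathsf{Veto}(\tau_0)$ is not entailed, the representatives of a cell carry at most one tile between them.

The fact $\mathsf{Acc}(T)$ forces $T\ge\tau_0+N^2-1$. It also forces a $\mathsf{Good}$ fact at every time in $[\tau_0,T]$, including $\mathsf{Good}_{w_j}(\tau_0+j)$ for $j<n$. Hence every cell receives exactly one tile. These tiles respect $H$, $V$ and the initial word.

So the window is invalid exactly when a tiling exists. ∎

### A.7 Proof of Theorem 12

Let $M$ be a machine started on a blank tape, and let $\iota\in\Gamma$ be the pair of its initial state and the blank. We use a rigid EDB atom $E(x,y)$ and temporal EDB atoms $\mathsf{In}_a(x,t)$ for $a\in\{\#,\iota,\square\}$. All positions are open. The query consists of the two output rules of A.4 and the following rules.

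$$
\begin{aligned}
\mathsf{In}_\#(x,t)\land E(x,y)\land\mathsf{In}_\iota(y,t)&\to\mathsf{Tape}(y,t)\\
\mathsf{Tape}(x,t)\land E(x,y)\land\mathsf{In}_\square(y,t)&\to\mathsf{Tape}(y,t)\\
\mathsf{Tape}(x,t)\land E(x,y)\land\mathsf{In}_\#(y,t)&\to\mathsf{Acc}(t)\\
\mathsf{Acc}(t-1)&\to\mathsf{Acc}(t)\\
\mathsf{In}_a(x,t)&\to\mathsf{Sym}_a(x,t)&&(a\in\{\#,\iota,\square\})\\
\mathsf{Sym}_\#(x,t-1)&\to\mathsf{Sym}_\#(x,t)\\
\mathsf{Sym}_a(x,t)\land E(x,y)\land\mathsf{Sym}_b(y,t)&\to\mathsf{Pair}_{a,b}(y,t)&&(a,b\in\Gamma)\\
\mathsf{Pair}_{a,b}(x,t-1)\land E(x,y)\land\mathsf{Sym}_c(y,t-1)&\to\mathsf{Sym}_{f(a,b,c)}(x,t)&&(a,b,c\in\Gamma)\\
\mathsf{Sym}_a(x,t)&\to\mathsf{Veto}(t)&&(a\text{ contains a non-halting state})
\end{aligned}
$$

This is a $2$-bounded $(1,2)$-query. Unlike in the previous reductions, $\mathsf{Veto}$ does not persist.

Suppose that $M$ does not halt, and that some dataset entails $\mathsf{Acc}(T)$. Then there are a time $\sigma\le T$ and an $E$-walk $o_0,\dots,o_N$, with $N\ge2$, whose objects carry $\mathsf{In}$ facts spelling $\#\,\iota\,\square\cdots\square\,\#$ at time $\sigma$. By induction on $j$, the $\mathsf{Sym}$ facts on this walk at time $\sigma+j$ include configuration $j$ of $M_N$, followed by $\#$. This remains true if the walk repeats objects. The machine $M_N$ never halts, so $\mathsf{Veto}(T+2)$ is entailed. Thus no witness exists.

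Suppose that $M$ halts. Choose $N$ so large that $M$ stays within $N-1$ cells. Take a simple $E$-path on $N+1$ objects, with just those $\mathsf{In}$ facts at time zero. The entailed $\mathsf{Sym}$ facts are now exactly the successive configurations, each followed by $\#$. So $\mathsf{Acc}$ holds at all times, while $\mathsf{Veto}$ fails once $M$ has halted. A witness exists, and therefore $\mathrm{Window}(1,2)$ is undecidable.

For $\mathrm{Window}(2,0)$, replace $E(x,y)$ everywhere by a temporal IDB atom $E(x,y,t)$. With $\mathsf{Link}$ a temporal EDB predicate, add

$$\mathsf{Link}(x,y,t)\to E(x,y,t),\qquad E(x,y,t-1)\to E(x,y,t).$$

Edges present at time $\sigma$ remain present afterwards, so the argument for a non-halting machine is unchanged. For a halting machine, supply the path by $\mathsf{Link}$ facts at time zero. ∎
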